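# Growing Small Heavy Trees by Spending Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an undirected graph with non-negative node weights and an integer $k$, the node-weighted $k$-cardinality tree problem asks for a heaviest subtree with at most $k$ vertices. Seufert, Bedathur, Mestre and Weikum gave an efficient $5(1+\epsilon)$-approximation, built on a primal-dual algorithm for prize-collecting Steiner trees.

We give a short proof of their theorem that cites no earlier result. Weights are rounded down to tokens. In each round, every vertex that holds a token spends one, and all its edges are contracted. Undoing the contractions produces a tree with at most two edges per token at every stage of its growth, so we can stop at the size we need. The resulting factor is $5$, without the $\epsilon$. Subdividing the edges first gives factor $3$, still in polynomial time.

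**Keywords:** Approximation Algorithms, Heavy Subtrees, Cardinality Constraints, Edge Contraction

## 1 Introduction

How much theory does it take to find a small connected set of vertices whose weight is within a constant factor of the best possible?

Seufert et al. [12] study this search problem for its uses in protein interaction networks and in visual analytics. Their main theorem (Theorem 2 of [12]) gives an efficient algorithm that, for non-negative node weights and any $\epsilon>0$, finds a tree with at most $k$ vertices and at least a $\frac{1}{5(1+\epsilon)}$ fraction of the optimal weight.

Their proof starts from the primal-dual guarantee for prize-collecting Steiner trees. A search over Lagrange multipliers, nested inside a search for the optimal weight, produces two trees. The proof then bounds a convex combination of these trees, cuts them to size using an Euler tour, and distinguishes two cases. The other proofs we know of also rest on a primal-dual analysis, either directly or through an approximation algorithm for $k$-MST.

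Our contribution is a proof that consists of one recursive procedure, two counting arguments and one binary search. It needs no prize-collecting theorem, dual variables, edge costs, pruning, Euler tours or dynamic programming. The recursion is a discrete form of the cluster growth of Goemans and Williamson [7]. The simplification comes from its induction hypothesis, which bounds *every prefix* of the tree being built. Enforcing the cardinality constraint then amounts to truncating a list.

Section 2 fixes notation, and Section 3 contains the algorithm and the whole proof. Section 4 sharpens the running time. Section 5 discusses earlier work and the ideas we take from it, and Section 6 concludes.

## 2 Preliminaries

For a tree $T$ we write $V_T$ and $E_T$ for its vertex and edge sets, and $w(T)$ for the total weight of its vertices. A single vertex counts as a tree.

### 2.1 Cardinality-Constrained Weighted Trees

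**Problem 1: Node-Weighted $k$-Cardinality Tree (KCT)**

**Given** An undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, weights $w:V\to\mathbb{R}_{\ge0}$, and an integer $k\geq 1$.

**Goal** Find a subtree $T$ of $G$ with $|V_T|\le k$ that maximizes $w(T)$.

Let $\mathsf{OPT}$ be the optimal weight and $w^*$ the largest weight of a vertex. We may assume $k\le n$ and $w^*>0$. Running times count arithmetic operations, including rounding down. For rational weights, all numbers that occur have polynomial length.

### 2.2 Tokens and Chains

A *token graph* is an undirected graph, possibly with loops and parallel edges, together with a finite set of tokens, each placed on a vertex. When edges are contracted, tokens move with their vertices, and all tokens and remaining edges keep their identity.

The *surplus* of a subtree is the number of tokens on it minus the number of its edges.

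A *chain of length $r$* is a list $(x_1,T_1),\dots,(x_r,T_r)$ of distinct tokens $x_j$ and nested subtrees $T_1\subseteq\dots\subseteq T_r$ such that, for every $j$,

$$x_j \text{ lies on } T_j \qquad\text{and}\qquad |E_{T_j}|\le 2(j-1). \tag{2.1}$$

In particular, $T_r$ carries at least $r$ tokens and has at most $2r-1$ vertices.

## 3 Algorithm

### 3.1 Main Idea

We prove the following theorem, which implies the $5(1+\epsilon)$ guarantee of [12] for every $\epsilon>0$.

**Theorem 1.** There is a deterministic polynomial-time algorithm that, for every KCT instance $(G,w,k)$, finds a subtree $T$ with $|V_T|\le k$ and $w(T)\ge \mathsf{OPT}/5$.

We will show that if some subtree has surplus at least $r$, then we can find a chain of length $r$. One round of spending and contracting lowers the best surplus by at most one. Undoing the round lengthens the chain by at least one, because each recovered token pays for the at most two recovered edges that lead to it. The theorem follows by taking $r=\lceil k/2\rceil$ and letting each token stand for a suitable amount of weight.

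### 3.2 Basic Algorithm

Algorithm 1 takes a token graph $H$ and an integer $r\ge1$. Colors are local to each call, and a failure aborts the whole recursion. An entry appended to the list $L$ records the tree $U$ as it is at that moment.

**Algorithm 1: Chain$(H,r)$**

```
 1  if H has no token then fail
 2  if r = 1 then return (x, the vertex holding x) for any token x

    ▷ spend and contract
 3  A ← the set of vertices holding at least one token
 4  color red one token on each vertex of A, and every edge with an end in A
 5  H' ← H with the red tokens deleted and the red edges contracted
 6  (x_1,T_1), ..., (x_{r-1},T_{r-1}) ← Chain(H', r-1)

    ▷ expand
 7  U ← the vertex of H holding x_1;  L ← [(red token of that vertex, U)]
 8  for i = 1, ..., r-1 do
 9      P ← a path in H from U to the vertex holding x_i that meets U only
            in its first vertex and uses only red edges and edges of T_i
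10      for each edge of P, in order, do
11          add the edge and its new end v to U
12          if v ∈ A then append (red token of v, U) to L
13      append (x_i, U) to L
14  return the first r entries of L
```

The path $P$ has no edges if $x_i$ already lies on $U$. The recursion has depth at most $r$, and each level performs one contraction and fewer than $r$ path searches.

### 3.3 Approximation Guarantee

**Lemma 1.** Unless it fails in line 1 of some call, Chain$(H,r)$ returns a chain of length $r$ in $H$.

*Proof.* We use induction on $r$. The case $r=1$ is clear, so let $r\ge2$ and suppose that line 6 returns a chain in $H'$.

The tree $T_i$ carries both $x_1$ and $x_i$, and each vertex of $H'$ is a set of vertices of $H$ connected by red edges. Hence $H$ has a path from $x_1$ to $x_i$ that uses only red edges and edges of $T_i$. Its part from the last vertex in $U$ onwards can serve as $P$. So line 9 is well defined, and $U$ remains a tree.

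Each vertex enters $U$ only once, and no $x_i$ is red, so the tokens in $L$ are distinct. Each lies on the tree recorded with it, and these trees are nested. Lines 7 and 13 alone supply $r$ entries.

It remains to check the edge bound in (2.1). The first entry has no edges. Suppose the $j$-th entry is appended during iteration $i$, and let $a$ be the number of red tokens among the first $j$ entries. These entries also include $x_1,\dots,x_{i-1}$, so

$$j\ge a+(i-1).$$

The non-red edges of $U$ belong to $T_i$, so there are at most $2(i-1)$ of them.

To count the red edges, note that every path $P$ ends in $A$, and cut the paths at their vertices in $A$. This splits the current tree $U$ into $a-1$ pieces, one ending at each listed red token other than the first. No interior vertex of a piece is in $A$, so only its first and last edges can be red. Therefore

$$|E_U|\le 2(i-1)+2(a-1)\le 2(j-1). \qquad\blacksquare$$

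**Lemma 2.** If $H$ has a subtree of surplus at least $r\ge1$, then Chain$(H,r)$ does not fail.

*Proof.* We again use induction on $r$. Such a subtree $S$ carries a token, so line 1 is passed. This settles $r=1$.

For $r\ge2$, root $S$ at any vertex. If a non-root vertex of $S$ holds a red token, then the edge to its parent is red. Thus $S$ has at most one more red token than it has red edges.

The image of $S$ in $H'$ is connected, its edges are the non-red edges of $S$, and it carries all non-red tokens of $S$. Any spanning tree of this image therefore has surplus at least $r-1$, and the call in line 6 does not fail. ∎

We now pass from tokens to weights. Set $r=\lceil k/2\rceil$. For $\theta>0$, let $G_\theta$ be the graph $G$ with $\lfloor w(v)/\theta\rfloor$ tokens on each vertex $v$.

**Lemma 3.**

(i) If Chain$(G_\theta,r)$ succeeds, its last tree has at most $k$ vertices and weight at least $r\theta$.

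(ii) If it fails, then $\mathsf{OPT}<(5r-1)\theta$.

*Proof.* By Lemma 1, the last tree has at most $2r-1\le k$ vertices and carries at least $r$ tokens. This gives (i).

For (ii), suppose $\mathsf{OPT}\ge(5r-1)\theta$. An optimal tree loses less than one token per vertex to rounding and has at most $k-1$ edges. Since $k\le 2r$, its surplus is at least

$$(5r-1)-k-(k-1)=5r-2k\ge r.$$

By Lemma 2 the call does not fail. ∎

### 3.4 Guessing the Token Value

By Lemma 3, a success yields a heavy tree and a failure yields an upper bound on $\mathsf{OPT}$. Algorithm 2 uses binary search to bring the two together. It does not require success to be monotone in $\theta$.

**Algorithm 2: SmallTree$(G,w,k)$**

```
1  r ← ⌈k/2⌉;  T ← a heaviest vertex;  [θ_1, θ_2] ← [w*/r, w*]
2  while 5r·θ_1 < (5r-1)·θ_2 do
3      θ ← (θ_1 + θ_2)/2
4      if Chain(G_θ, r) succeeds then  θ_1 ← θ;  T ← its last tree
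5      else  θ_2 ← θ
6  return T
```

### 3.5 Complete Algorithm

*Proof (Theorem 1).* Algorithm 2 maintains

$$|V_T|\le k,\qquad w(T)\ge r\theta_1,\qquad \mathsf{OPT}<(5r-1)\theta_2 .$$

These conditions hold initially, because $\mathsf{OPT}\le kw^*$ and $k<5r-1$. Lemma 3 shows that each iteration preserves them. When the loop ends,

$$\mathsf{OPT}<(5r-1)\theta_2\le 5r\theta_1\le 5\,w(T).$$

The gap $\theta_2-\theta_1$ starts below $w^*$ and halves in each iteration. The loop continues only while the gap exceeds $\theta_2/(5r)\ge w^*/(5r^2)$, so there are at most $\lceil\log_2(5r^2)\rceil$ iterations. Since $\theta\ge w^*/r$, no vertex of $G_\theta$ holds more than $r$ tokens. Each iteration therefore takes polynomial time. ∎

### 3.6 Improving the Constant

The proof of Theorem 1 is complete. We add that finer tokens remove the loss caused by rounding.

**Corollary 1.** Theorem 1 also holds with $\mathsf{OPT}/3$ in place of $\mathsf{OPT}/5$.

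*Proof.* Replace each edge by a path of $2k$ edges whose interior vertices have weight zero, and set $r=k^2$. Define $G_\theta$ on this graph.

If Chain succeeds, its last tree has fewer than $2k^2$ edges, so it contains at most $k-1$ complete paths. These paths and the tree's original vertices define a subtree of $G$ with at most $k$ vertices and weight at least $r\theta$.

If $\mathsf{OPT}\ge(3r-1)\theta$, the subdivided optimal tree has surplus at least

$$(3r-1)-k-2k(k-1)=r+k-1\ge r,$$

so Chain succeeds. Thus Lemma 3 holds for the extracted subtree with $3$ in place of $5$. Since $k<3r-1$, Algorithm 2 and its analysis apply with this $r$ and the same replacement. ∎

## 4 Implementation Details

Algorithm 2 can be implemented in time $\mathcal O((m+kn)\log(k+1))$. For comparison, the algorithm of [12] makes $\mathcal O(\log n\,\log(k/\epsilon))$ calls to an $\mathcal O(n^2\log n)$ subroutine. It suffices to implement Chain$(G_\theta,r)$ in time $\mathcal O(m+rn)$.

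**Contracting.** Each current vertex keeps linked lists of its tokens and of its incident edges. Each level of the recursion stores an array that maps the vertices of $G$ to the current vertices.

To find the red edges, scan the edge lists of the vertices in $A$, ignore loops, and discard these lists. A graph search on the scanned edges gives a spanning forest $F$ of the red edges. Concatenate the remaining lists within each component of $F$ and build the next array.

Every edge has two list entries, and each entry is scanned at most once during the whole recursion. All other work takes $\mathcal O(n)$ time per level.

**Expanding.** The edges of $F$ and $T_{r-1}$ form a forest in $H$. Root the component containing $x_1$ at the vertex of $x_1$, and find $P$ by following parent pointers from $x_i$ until they reach $U$. This path is admissible in line 9, because $T_i$ together with the $F$-components of its vertices is a subtree containing both $x_1$ and $x_i$.

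Store the trees of the chain as prefixes of the sequence of edges added to $U$. Expansion then takes $\mathcal O(n)$ time per level.

## 5 Related Work

KCT is the unit-cost case of the unrooted budgeted prize-collecting tree problem. For that problem, Johnson, Minkoff and Phillips [9] obtained a $(5+\epsilon)$-approximation from $k$-MST algorithms, and Levin [10] improved the factor to $4+\epsilon$. These reductions are short once a $k$-MST approximation is granted, but that approximation contains the main difficulty. See Garg [5], the exposition of his algorithm by Breen et al. [2], and the recent factor below $2$ of Gholami et al. [6]. Seufert et al. [12] instead apply Lagrangian relaxation directly, in the manner of Chudak, Roughgarden and Williamson [3].

Paul et al. [11] achieve factor $2$ for the unrooted budgeted problem, so neither of our constants is a record. They locate a threshold parameter in a primal-dual process and then select a subtree that just fits the budget. Their selection step is the closest earlier counterpart of our chains. In our proof, the truncation needs no threshold analysis and is part of the same induction that bounds the number of edges.

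Several of our ideas come from earlier work. Lines 3–5 of Algorithm 1 are a unit-step version of the growth phase of Goemans and Williamson [7], in the unrooted form of [9]. Tokens play the role of cluster potentials, and charging two red edges to a red token corresponds to their average-degree argument. Blum, Ravi and Vempala [1] used such growth to find trees of low cost per vertex in their $k$-MST approximation. Analyzing prize-collecting algorithms by reducing the instance and recursing appears in Gutner's local-ratio treatment [8] and, for walks, in Dezfuli et al. [4].

To our knowledge, the induction on chains in Lemma 1 and the resulting direct proof of Theorem 1 have not appeared before.

## 6 Conclusions

The approximation theorem for node-weighted $k$-cardinality trees follows from two observations about one contraction step. A subtree loses at most one more token than it loses edges, and each recovered token can be reached with at most two recovered edges. Applying the second observation to every prefix enforces the size bound. This gives factor $5$ directly, and factor $3$ after subdivision. We have not evaluated the algorithm experimentally, and we leave open whether an equally short argument reaches factor $2$.
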